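# Adaptive Meta-Data Makes Hypothesis Spaces Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning a kernel turns the logs of earlier tasks into confidence sets for a new one. In sequential decision-making these logs are adaptive: each input depends on earlier observations. We show that adaptivity alone can make the meta-learning problem computationally intractable. Suppose that the true kernel uses $s$ of $p$ known base kernels, that there are $m$ logs, and that $\theta$ is the signal-to-noise ratio of an active kernel in one log. For non-adaptive, well-conditioned logs, a greedy method recovers the hypothesis space once $\theta$ is about $m^{-1/2}$. For adaptive logs that explore repeatedly, we prove that exhaustive search does the same. However, if noisy parities are hard to learn, no polynomial-time method succeeds even at $\theta=p^{-o(1)}$, for any polynomial number of tasks. This is nearly tight, since a large constant $\theta$ suffices for the greedy method. The hard instances have Gaussian noise and nearly orthonormal designs, and their inputs come from nearly uniform policies. In a downstream bandit problem, the barrier separates linear regret from $\tilde O(\sqrt{sT})$ regret.

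## 1 Introduction

Bandit and Bayesian optimization algorithms explore by means of confidence sets, and these sets require a hypothesis space that contains the unknown function. Kassraie et al. (2022) proposed to learn this space from related tasks. Their method, Meta-KeL, selects a few base kernels from a dictionary by solving a group Lasso problem. Their model places no restriction on the policies that collected the meta-data. This matters because the available data typically comes from earlier runs of sequential algorithms.

A main attraction of meta-learning is that many tasks can reveal structure that is too weak to see in any one of them. Let $\theta$ be the average squared coefficient of an active kernel, in units of its estimation variance within one task. The guarantees for Meta-KeL and its successor (Schur et al., 2023) require $\theta\gtrsim1$, however many tasks there are. With fixed designs, $m$ tasks lower the requirement to about $m^{-1/2}$. We ask whether this gain survives when the logs are adaptive.

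The gain survives statistically but is lost computationally. A policy can use feedback to cancel the trace that one active kernel leaves in the data against the trace of another. Repeating the cancellation removes every trace that involves fewer than all $s$ active kernels. What remains is a noisy parity.

**Contributions.**

- We reduce learning parities with noise to meta-learning a hypothesis space from adaptive logs (Theorems 4.3 and 4.4). The construction also gives an unconditional statistical query lower bound (Proposition 4.5).
- We show that adaptivity causes the barrier. Under the same assumptions, non-adaptive logs can be handled in near-linear time (Proposition 4.1), and adaptive logs by exhaustive search (Theorem 4.2).
- We transfer the separation to confidence sets and regret (Corollary 5.1).

Table 1 summarizes the thresholds.

| | Unlimited computation | Polynomial time |
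|---|---|---|
| Non-adaptive logs | $m^{-1/2}$ | $m^{-1/2}$ |
| Adaptive logs | $m^{-1/2}$ | $\mathbf 1$ |

*Table 1: The smallest $\theta$ that permits recovery, up to factors $p^{o(1)}$, in regime (4) below with $s\to\infty$. The lower bound in the bold entry is conditional on Assumption 3.3.*

## 2 Related Work

Our model is that of Kassraie et al. (2022), whose analysis builds on Lounici et al. (2011). Their error bound is proportional to $s/(\kappa^2\sqrt{mn})$, where $n$ is the length of a log and $\kappa$ is a restricted eigenvalue. Since the multi-task design is block diagonal, $\kappa^2\le1/m$, and their recovery condition requires $\theta\gtrsim s^2$ for every $m$. Schur et al. (2023) prove exact recovery with forced exploration, again for $\theta\gtrsim1$. Our results show that polynomial-time methods cannot substantially weaken these conditions on adaptive logs. For non-adaptive data, the benefit of many tasks in support recovery is well understood (Kolar et al., 2011; Wang & Honorio, 2021).

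Adaptivity is known to have a *statistical* price. It can inflate the error of a single regression coefficient (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023), and it can prevent identification in short panels (Chamberlain, 2022; Lee, 2025). Our exhaustive search controls this bias with predictable weights, as in Deshpande et al. (2018). It obtains them by processing data in reverse order, as in Kowshik et al. (2021).

Computational lower bounds for sparse regression usually rely on ill-conditioned designs (Zhang et al., 2014; Kelner et al., 2022). For mixtures of sparse regressions there are gaps even with isotropic designs, but they close at about $s^2$ samples (Brennan & Bresler, 2020). Our designs are well conditioned, and the gap persists for every polynomial sample size. Hiding a parity in a sequential latent-variable model goes back to Mossel & Roch (2005). Cancelling low-order moments is a standard route to hardness under semi-random noise (Diakonikolas & Kane, 2022). In our construction the observation model is left intact, and the cancellation is achieved only through the choice of inputs. To our knowledge, a computational barrier of this kind has not been shown before.

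## 3 Problem Statement

We are given features $\phi_1,\dots,\phi_p:\mathcal X\to\mathbb R$ with base kernels $k_j(x,x')=\phi_j(x)\phi_j(x')$. The true kernel is
$$k^*=\sum_{j\in J^*}\eta_jk_j,\qquad 0<\eta_j\le1,$$
where $J^*$ is an unknown set of known size $s\le p/2$. Its RKHS is $\mathcal H_{k^*}=\operatorname{span}\{\phi_j:j\in J^*\}$, and our goal is to recover $J^*$. Restricting to rank-one base kernels only strengthens the lower bounds.

The meta-data consists of $m$ logs of length $n$. Task $i$ has a fixed function $f_i=\sum_{j\in J^*}\beta_{ij}\phi_j$, and
$$y_{i,t}=f_i(x_{i,t})+\varepsilon_{i,t}.\tag{1}$$
The noise is i.i.d., centered and sub-Gaussian with variance proxy $\sigma^2$. In all lower bounds it is $\mathcal N(0,\sigma^2)$ with $\sigma$ known.

Tasks are logged one after another. Each input is drawn by a randomized policy from what has been observed so far. Policies may differ between tasks, and the meta-learner sees only inputs and observations. We call the logs *non-adaptive* if the inputs are jointly independent of the noise. An *instance* consists of $J^*$, the functions $f_i$ and the policies.

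**Assumptions.** Write $e_j=\frac1m\sum_i\beta_{ij}^2$, with $\beta_{ij}=0$ for $j\notin J^*$.

**Assumption 3.1 (Beta-min).** For all $j\in J^*$, $e_j\ge\theta\sigma^2/n$.

Let $K$ be an even divisor of $n$, and cut each log into $K$ consecutive *sweeps* of equal length.

**Assumption 3.2 (Repeated Exploration).** For every task $i$, every sweep $I$ and all $j,j'\le p$,
$$\Big|\frac1{|I|}\sum_{t\in I}\phi_j(x_{i,t})\phi_{j'}(x_{i,t})-\mathbb 1\{j=j'\}\Big|\le\frac1{20s}.$$

This incoherence condition is stronger than a restricted eigenvalue condition, and it allows $n\ll p$. Since the design is random, we denote by $\mathcal E$ the event that it holds. An instance is *$\theta$-admissible* if it satisfies Assumption 3.1 and $\mathbb P(\mathcal E)\ge1-1/p$.

Our last assumption is computational. A *noisy parity example* for a nonempty set $J\subseteq[d]$ is a uniform $z\in\{\pm1\}^d$ together with a label $z_0$. The label equals $\prod_{j\in J}z_j$ with probability $3/4$ and its negative otherwise.

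**Assumption 3.3 (Sparse Noisy Parity).** If $s\to\infty$ and $s\le\log p$, no algorithm running in time $\operatorname{poly}(p)$ recovers every $J\subseteq[p]$ of size $s$ from noisy parity examples with probability $2/3$.

This is a standard conjecture in learning theory (see Feldman et al., 2009). Known algorithms take time $p^{\Omega(s)}$ (Valiant, 2015). We also give a version of our result based on the unrestricted problem, LPN, for which the best known running time in dimension $d$ is $2^{O(d/\log d)}$ (Blum et al., 2003).

Throughout, $C$ denotes an absolute constant that may change between appearances. Running times count arithmetic operations and draws from standard distributions.

## 4 Meta-learning the Hypothesis Space from Adaptive Logs

We first establish what is achievable and then state the barrier. Fix $\delta\in(0,1)$ and put $L=s\log(2p/\delta)$.

The *greedy learner* is a form of simultaneous orthogonal matching pursuit (Tropp et al., 2006). It starts from $S=\emptyset$. For each task $i$ and each $j\notin S$, it projects the $j$-th design column onto the orthogonal complement of the columns in $S$, and normalizes the result to a unit vector $v_{ij}\in\mathbb R^n$. It then adds to $S$ an index maximizing
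$$\Gamma_j=\frac1m\sum_{i=1}^m\langle v_{ij},y_i\rangle^2.\tag{2}$$
It stops after $s$ steps, having used $O(smnp)$ operations.

**Proposition 4.1 (Greedy Recovery).** *Let $m\ge L$ and let Assumption 3.1 hold. The greedy learner returns $J^*$ with probability at least $\mathbb P(\mathcal E)-\delta$ in each of two cases:*

1. *the logs are non-adaptive and $\theta\ge C\sqrt{L/m}$;*
2. *the logs are arbitrary and $\theta\ge C$.*

The proof is in Appendix B.1. In the first case, the noise contributes the same expected amount to every score. In the second, $v_{ij}$ depends on the noise, and this is no longer true.

The *search learner* corrects for this dependence. Given a set $S$ of at most $2s$ features, it computes the least squares estimate on $S$ for each log. Starting from this estimate, it visits the sweeps $I$ in the first half of the log in *reverse* order, and updates
$$\hat\beta\leftarrow\hat\beta+\frac1{|I|}\sum_{t\in I}\phi_S(x_{i,t})\big(y_{i,t}-\phi_S(x_{i,t})^\top\hat\beta\big).\tag{3}$$
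Call the result $\hat\beta_i'$. The same procedure on the second half gives $\hat\beta_i''$. Put $\hat e_j(S)=\frac1m\sum_i\hat\beta'_{ij}\hat\beta''_{ij}$. The learner returns a set $J$ of size $s$ such that, for every $S\supseteq J$ with $|S|\le2s$, the values $\hat e_j(S)$ on $J$ strictly exceed those on $S\setminus J$.

**Theorem 4.2 (Recovery by Exhaustive Search).** *Let $L\le m\le4^K$ and let Assumption 3.1 hold with $\theta\ge CK\sqrt{L/m}$. For arbitrary policies, the search learner returns $J^*$ with probability at least $\mathbb P(\mathcal E)-\delta$. It runs in time $p^{O(s)}mn$.*

The proof is in Appendix B.2. The correction (3) is justified only when $S$ contains all of $J^*$, which is why the learner enumerates sets. We now show that this cost is inherent.

**The Computational Barrier.** Split $x\in\{\pm1\}^{sq}$ into $s$ blocks of $q$ coordinates. We use two dictionaries:

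- The *coordinate dictionary* consists of the $p=sq$ coordinates.
- The *Walsh dictionary* consists of the $p=s(2^q-1)$ nonempty products of coordinates within a single block.

A *transversal* is a set $J=\{j_1,\dots,j_s\}$ with one feature $j_\ell$ from each block $\ell$. The function $\prod_\ell\phi_{j_\ell}$ is a parity, and an *example for $J$* means a noisy example of this parity.

**Theorem 4.3 (Adaptive Logs from Parity Examples).** *Take either dictionary. Let $N>s\ge2$, $n=rN$ with $r\in\mathbb N$, $\gamma\in(0,1]$, and*
$$a=\frac{\gamma\sigma}{8N^{s+1}\sqrt r}.$$
*For every transversal $J$, one can attach a policy to each of the $2s$ tasks $\pm a\phi_j$, $j\in J$, with the following properties. Here $P_J$ is the law of the log of a uniformly chosen task.*

1. *Each policy plays $N$ rounds. In each round it draws an input whose conditional density relative to the uniform law lies in $[1-\gamma,1+\gamma]$, and queries it $r$ times.*
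2. *A simulator that does not know $J$ turns one example for $J$ into one log, using $O(nsq)$ operations. The law $\tilde P_J$ of its output satisfies $\operatorname{TV}(P_J,\tilde P_J)\le Ne^{-(N-1)^2/2}$.*
3. *There is a law $Q$, independent of $J$, such that $d\tilde P_J/dQ=1+D_J$ with $|D_J|\le1$. The functions $D_J$ are pairwise orthogonal in $L^2(Q)$.*

The policies are given in Appendix A, and the proof is in Appendix B.3.

Informally, the construction works as follows. In tasks $\pm a\phi_{j_1}$, the running sum $\sum_t\phi_{j_1}(x_t)y_t$ drifts away from zero, which inflates its second moment. In tasks $\pm a\phi_{j_2}$, the policy slightly correlates $\phi_{j_1}$ with $\phi_{j_2}$ so as to steer the same sum back toward zero. On average over tasks, the two effects cancel. The steering leaves a trace involving $j_1$ and $j_2$, which is cancelled in tasks $\pm a\phi_{j_3}$, and so on around a cycle. The policies need feedback because they must know the running sum.

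To state the consequence, let $p\to\infty$ in the regime
$$\begin{gathered}2\le s=o\Big(\frac{\log p}{\log\log p}\Big),\qquad K=2\lceil\log^2p\rceil,\qquad N=K\lceil\log^4p\rceil,\\ N\text{ divides }n,\qquad m\ge\log^2p,\qquad m,n\le p^{O(1)}.\end{gathered}\tag{4}$$
Put $\theta_0=(\log p)^{-20s}$, so that $\theta_0=p^{-o(1)}$.

**Theorem 4.4 (Hardness of Hypothesis Space Recovery).** *In regime (4), the following hold for large $p$.*

1. *Take the coordinate dictionary. Suppose that a learner runs in time $\mathsf T$ and outputs at most $p/(8s)$ indices. Suppose that on every $\theta_0$-admissible instance its output meets $J^*$ with probability at least $1/2$. Then $s$-sparse noisy parities can be learned in time $e^{O(s)}(\mathsf T+mnp)\log p$. In particular, if $s\to\infty$, Assumption 3.3 rules out $\mathsf T=\operatorname{poly}(p)$.*
2. *Take the Walsh dictionary with $s=\lceil q^{4/5}\rceil$. Suppose that a $\operatorname{poly}(p)$-time learner returns $J^*$ with probability at least $1/2$ on every $\theta_0$-admissible instance. Then LPN with a uniform secret in dimension $d=sq$ can be solved with probability $1/3$ in time $2^{O(d^{5/9})}$.*

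The proof is in Appendix B.4. The first part excludes more than exact recovery: an efficient learner cannot even produce a long list that contains *one* active kernel.

If $m\ge p^c$ for any fixed $c>0$, then $\theta_0\gg K\sqrt{L/m}$ with $\delta=1/p$. The search learner therefore solves every $\theta_0$-admissible instance, and the greedy learner solves every non-adaptive one. The rate $m^{-1/2}$ cannot be improved even for fixed designs. Indeed, with independent $\mathcal N(0,\theta\sigma^2/n)$ coefficients, the meta-data has KL divergence at most $ms\theta^2$ from pure noise. Together with Proposition 4.1(2), this gives Table 1.

For a broad class of algorithms, no conjecture is needed. A *statistical query* with tolerance $\tau$ specifies a function from logs to $[-1,1]$ and receives its mean under $P_J$, up to an adversarial error $\tau$.

**Proposition 4.5 (Statistical Query Lower Bound).** *In the setting of Theorem 4.3, an algorithm making $k$ statistical queries with tolerance $\tau\ge4Ne^{-(N-1)^2/2}$ identifies a uniformly random transversal with probability at most $(1+4k/\tau^2)(s/p)^s$.*

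## 5 Sequential Decision-making with Adaptive Meta-Data

When either learner of Section 4 succeeds, the kernel $\hat k=\sum_{j\in J^*}k_j$ has the true RKHS, and $\|f\|_{\hat k}\le\|f\|_{k^*}$. The usual anytime confidence sets in dimension $s$ then apply to a new task (Abbasi-Yadkori et al., 2011).

An agent might hope to match this performance without recovering $J^*$. The following example rules this out.

**Case Study: Bandit Optimization.** Use the coordinate dictionary on $\mathcal X=[-1,1]^p$, with $\sigma=1$. After reading the meta-data, the agent faces the reward function $f=\sum_{j\in J^*}\phi_j\in\mathcal H_{k^*}$. Its actions are the $p$ standard basis vectors, and its horizon is $T=\lfloor p/(8s)\rfloor$. Its regret is $R_T=\sum_{t\le T}(1-f(x_t))$.

**Corollary 5.1 (Regret and Confidence Sets).** *Consider regime (4) with $s\to\infty$ and $m\ge p^c$ for a fixed $c>0$. Using the search learner, an agent attains expected regret $O(\sqrt{sT\log T})$ on every $\theta_0$-admissible instance. This holds for every reward function in $\mathcal H_{k^*}$ that is bounded by $1$ on the actions.*

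*Under Assumption 3.3, no polynomial-time agent achieves either of the following for the function $f$ above, on all $\theta_0$-admissible instances and for all large $p$:*

1. *$\mathbb E R_T\le T/2$;*
2. *an upper confidence bound $U$, computed from the meta-data, such that with probability at least $1/2$, $U\ge f$ on all actions and $U<1$ on all but $T$ actions.*

The proof is in Appendix C. For comparison with the second item, an agent that knows $k^*$ can certify that all but $s$ actions have reward exactly zero.

## 6 Conclusion

Many adaptive logs can contain enough information to identify a weakly expressed hypothesis space while being of little use to any efficient learner. Under standard parity assumptions, the beta-min level required by existing methods is optimal for polynomial time, up to a factor $p^{o(1)}$.

This is a worst-case result over logging policies. The hard policies depend on $J^*$ and on the task, although a very weak hint about the task is enough (Appendix A.2). We do not claim that the logs of a particular algorithm, such as GP-UCB, are hard. The result does show that efficient learning from weak signals needs information about how the inputs were chosen, such as recorded sampling probabilities. Good conditioning of the realized design is not sufficient.

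## A Details of the Main Result

### A.1 The Logging Policies

Fix a transversal $J$ and index the blocks by $\ell\in\mathbb Z/s\mathbb Z$. The task of *type* $(\ell,b)$, with $b\in\{\pm1\}$, is $ba\phi_{j_\ell}$. In this appendix and in Appendix B.3, $t\le N$ indexes rounds, and $u_{t,\ell}=\phi_{j_\ell}(x_t)\in\{\pm1\}$.

**Observations.** Let $y_t$ be the sum of the $r$ observations in round $t$, divided by $\sigma\sqrt r$. In a task of type $(\ell,b)$,
$$y_t\sim\mathcal N(a_0bu_{t,\ell},1),\qquad a_0=\gamma/(8N^{s+1}).$$
The deviations of the $r$ observations from their average have a fixed Gaussian law and are independent of everything else. The policies ignore them and the simulator can generate them, so we omit them from now on.

Let $g$ be the density of $\frac12\mathcal N(a_0,1)+\frac12\mathcal N(-a_0,1)$. The conditional density of $y_t$ is then $g(y)\big(1+bu_{t,\ell}\tanh(a_0y)\big)$. Define
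$$\psi(y)=\tanh(a_0y)\,\mathbb 1\{|y|\le N\},\qquad\psi_t=\psi(y_t),\qquad\omega=\frac{\gamma}{8N^s}.$$
The function $\psi$ is odd, and $|\psi|\le\omega$. The *ideal channel* draws $y_t$ from the density $g(y)(1+bu_{t,\ell}\psi(y))$. Its total variation distance from the true channel is at most
$$\tfrac12\int_{|y|>N}g(y)\,dy\le e^{-(N-1)^2/2}.\tag{A.1}$$

**State.** Every policy maintains numbers $A_t(\ell,h)$ and $M_t(\ell,h)$ for all blocks $\ell$ and all $0\le h\le s-1$. Initially $A_0(\ell,0)=1$, and all other entries are zero. With the convention $M_t(\ell,-1)=0$, the updates are
$$\begin{aligned}M_t'(\ell,h)&=M_{t-1}(\ell,h)-u_{t,\ell}\,u_{t,\ell-1}\,M_{t-1}(\ell-1,h-1),\\ A_t(\ell,h)&=A_{t-1}(\ell,h)+\psi_t\,u_{t,\ell}\,M'_t(\ell,h),\\ M_t(\ell,h)&=M'_t(\ell,h)+\psi_t\,u_{t,\ell}\,A_{t-1}(\ell,h).\end{aligned}\tag{A.2}$$
Put
$$\alpha_t(\ell,b)=\sum_h\big(A_t(\ell,h)+bM_t(\ell,h)\big).$$

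**Inputs.** The policy of type $(\ell,b)$ draws $x_t$ with density
$$\pi_t^{\ell,b}=1-b\,u_{t,\ell}\,u_{t,\ell-1}\,\frac{\sum_{h\le s-2}M_{t-1}(\ell-1,h)}{\alpha_{t-1}(\ell,b)}\tag{A.3}$$
relative to the uniform law on $\{\pm1\}^{sq}$. The fraction depends only on earlier rounds. The product $u_{t,\ell}u_{t,\ell-1}$ has mean zero under the uniform law, so (A.3) integrates to one. Lemma B.2 shows that it is well defined and nonnegative.

### A.2 A Single Policy with a Weak Hint

The $2s$ policies can be replaced by one. Suppose the logger receives a private hint $c$. With probability $\rho>3\gamma$ the hint is the type of the task, and otherwise it is a uniformly random type.

Let $\Pi_t^c=\prod_{t'\le t}\pi_{t'}^c$, and let $\bar\Pi_t$ be its average over all types $c$. Equation (B.5) and Lemma B.2 below give $|\Pi_t^c-1|\le\gamma$. Hence
$$\tilde\Pi^c_t=\bar\Pi_t+(\Pi_t^c-\bar\Pi_t)/\rho$$
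is positive. By linearity, its average over $x_t$ is $\tilde\Pi^c_{t-1}$. The ratios $\tilde\Pi_t^c/\tilde\Pi_{t-1}^c$ therefore define a policy that sees the task only through the hint and the log.

For a task of type $c^*$, averaging $\tilde\Pi^c_t$ over the hint gives $\Pi_t^{c^*}$. The law of the log is thus unchanged.

## B Proof of Statements in Section 4

For $X,Y\in\mathbb R^m$, write $\langle X,Y\rangle_m=\frac1m\sum_iX_iY_i$ and $\|X\|_m^2=\langle X,X\rangle_m$. We call an adapted sequence *$\nu$-sub-Gaussian* if each term $X$ satisfies $\mathbb E[e^{\lambda X}\mid\text{past}]\le e^{\lambda^2\nu/2}$ for all $\lambda$. The lemmas in this appendix are proved in Appendix B.5.

**Lemma B.1 (Concentration across Tasks).** *Let $1\le L\le m$, let $X_1,Y_1,\dots,X_m,Y_m$ be $\nu$-sub-Gaussian, and let $\beta\in\mathbb R^m$ be fixed. Each of the following holds with probability at least $1-e^{-5L}$:*
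$$|\langle\beta,X\rangle_m|\le C\|\beta\|_m\sqrt{\nu L/m},\qquad\|X\|_m\le C\sqrt\nu,\qquad|\langle X,Y\rangle_m|\le C\nu\sqrt{L/m}.$$
*The first two bounds also hold for $Y$.*

We apply the lemma to sums $\sum_tw_t\varepsilon_{i,t}$ whose weights $w_t$ are determined before $\varepsilon_{i,t}$ is drawn, and satisfy $\sum_tw_t^2\le V$ on $\mathcal E$. We always set the weights to zero from the first step at which their running sum of squares would exceed $V$. This changes nothing on $\mathcal E$, and it makes the sum conditionally sub-Gaussian with proxy $\sigma^2V$.

In particular, let $Z_{ij}=n^{-1/2}\sum_t\phi_j(x_{i,t})\varepsilon_{i,t}$. On $\mathcal E$, outside an event of probability at most $pe^{-5L}$,
$$\max_j\|Z_{\cdot j}\|_m\le C\sigma.\tag{B.1}$$

### B.1 Proof of Proposition 4.1

Work on $\mathcal E$. It suffices to show that, for every $S\subsetneq J^*$, all maximizers of (2) lie in $J^*$.

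Let $G$ be the Gram matrix of log $i$ divided by $n$. Its entries are within $1/(20s)$ of those of the identity. Hence $\|G_{SS}^{-1}\|_{\infty\to\infty}\le20/19$, and for $j\notin S$ the entries of $G_{SS}^{-1}G_{Sj}$ have absolute value at most $1/(19s)$. The Schur complement $H_{jk}=G_{jk}-G_{jS}G_{SS}^{-1}G_{Sk}$, defined for $j,k\notin S$, is therefore entrywise within $1/(19s)$ of the identity.

We have $\langle v_{ij},y_i\rangle=\mu_{ij}+\zeta_{ij}$, where
$$\mu_{ij}=\sqrt{\frac n{H_{jj}}}\sum_{k\in J^*\setminus S}H_{jk}\beta_{ik},\qquad\zeta_{ij}=\frac{Z_{ij}-G_{jS}G_{SS}^{-1}Z_{iS}}{\sqrt{H_{jj}}}.$$
Let $j^*$ maximize $e_j$ over $J^*\setminus S$, and put $e=e_{j^*}$. The entrywise bounds and the triangle inequality give
$$0.9\sqrt{ne}\le\|\mu_{\cdot j^*}\|_m\le1.1\sqrt{ne},\qquad\|\mu_{\cdot j}\|_m\le0.1\sqrt{ne}\quad(j\notin J^*).\tag{B.2}$$

For arbitrary logs, (B.1) gives $\|\zeta_{\cdot j}\|_m\le C\sigma$ for all $S$ and $j$. Thus, for $j\notin J^*$,
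$$\sqrt{\Gamma_{j^*}}-\sqrt{\Gamma_j}\ge0.8\sqrt{ne}-C\sigma.$$
Since $ne\ge\theta\sigma^2$, this is positive when $\theta$ is a large enough constant.

For non-adaptive logs, condition on the design. The variables $\zeta_{ij}=\langle v_{ij},\varepsilon_i\rangle$ are then independent over $i$ and $\sigma^2$-sub-Gaussian. Their variance $\sigma_0^2=\operatorname{Var}(\varepsilon_{1,1})$ does not depend on $j$. Apply Bernstein's inequality to $\|\zeta_{\cdot j}\|_m^2$ and Lemma B.1 to the cross term, and take a union bound over at most $2^sp$ pairs $(S,j)$. With probability at least $1-\delta$,
$$\big|\Gamma_j-\|\mu_{\cdot j}\|_m^2-\sigma_0^2\big|\le C\big(\sigma\|\mu_{\cdot j}\|_m+\sigma^2\big)\sqrt{L/m}$$
for all these pairs. By (B.2), $\Gamma_{j^*}>\Gamma_j$ for all $j\notin J^*$ once $\theta\ge C\sqrt{L/m}$. ∎

### B.2 Proof of Theorem 4.2

Fix $S\supseteq J^*$ with $|S|\le2s$, and fix $j\in S$. Number the sweeps in the first half of log $i$ by $k=1,\dots,K/2$. Let $G_k$ and $\xi_k$ be the averages of $\phi_S\phi_S^\top$ and $\phi_S\varepsilon$ over sweep $k$. On $\mathcal E$ we have $\|\mathrm{Id}-G_k\|\le1/4$.

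Update (3) maps an error $\hat\beta-\beta_i$ to $(\mathrm{Id}-G_k)(\hat\beta-\beta_i)+\xi_k$. Let $\tilde\beta_i$ be the least squares estimate. Since the sweeps are visited in reverse order,
$$\hat\beta'_i-\beta_i=\sum_{k\le K/2}B_k\xi_k+B_{K/2+1}(\tilde\beta_i-\beta_i),\qquad B_k=(\mathrm{Id}-G_1)\cdots(\mathrm{Id}-G_{k-1}).$$
Denote the $j$-th coordinates of the two terms by $X_i$ and $\Delta_i'$. Define $Y_i$ and $\Delta''_i$ in the same way for the second half.

The matrix $B_k$ is determined before sweep $k$ begins. So $X_i$ is a weighted sum of noise variables with predictable weights. On $\mathcal E$, the sum of their squares is
$$\frac Kn\sum_k(B_kG_kB_k^\top)_{jj}\le\frac Kn\cdot\frac54\sum_{k\ge1}16^{-(k-1)}\le\frac{2K}n.$$
Hence Lemma B.1 applies to $X_1,Y_1,\dots,X_m,Y_m$ with $\nu=2K\sigma^2/n$. There are at most $2s(2p)^s$ pairs $(S,j)$. By a union bound, (B.1) and all conclusions of the lemma hold on $\mathcal E$, outside an event of probability $\delta$.

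On $\mathcal E$ we also have $\|\tilde\beta_i-\beta_i\|\le\frac43\|Z_{iS}\|/\sqrt n$. Using (B.1), $4^K\ge m$ and $s\le L$,
$$\|\Delta'\|_m^2+\|\Delta''\|_m^2\le C\,4^{-K}s\sigma^2/n\le C\nu L/m.$$
Writing $\beta=\beta_{\cdot j}$, we expand
$$\hat e_j(S)-e_j=\langle\beta,X+Y\rangle_m+\langle X,Y\rangle_m+\langle\Delta',\beta+Y\rangle_m+\langle\Delta'',\beta+X\rangle_m+\langle\Delta',\Delta''\rangle_m.$$
Lemma B.1 bounds the first two terms, and Cauchy–Schwarz bounds the others. This gives
$$|\hat e_j(S)-e_j|\le C\sqrt{e_j\nu L/m}+C\nu\sqrt{L/m}\le\frac{e_j}4+\frac{\theta\sigma^2}{4n},$$
where the last step uses $L\le m$ and $\theta\ge CK\sqrt{L/m}$.

Thus $\hat e_j(S)\ge\theta\sigma^2/(2n)$ on $J^*$, while $\hat e_j(S)\le\theta\sigma^2/(4n)$ on $S\setminus J^*$. So $J^*$ passes the test of the search learner. Any other $J$ of size $s$ fails it at $S=J\cup J^*$. ∎

### B.3 Proof of Theorem 4.3

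We expand (A.2) as a sum over *walks*. The state of a walk consists of a mode ($A$ or $M$), a block $\ell$ and a counter $h$. A walk starts in a state $(A,\ell_0,0)$ with weight one. In round $t$ it may make either or both of the following moves, in this order.

- **Hop.** From $(M,\ell,h)$ with $h\le s-2$, move to $(M,\ell+1,h+1)$ and multiply the weight by $-u_{t,\ell}u_{t,\ell+1}$.
- **Flip.** Switch the mode and multiply the weight by $\psi_tu_{t,\ell}$, where $\ell$ is the current block.

By induction on (A.2), $A_t(\ell,h)$ and $M_t(\ell,h)$ are the total weights of the $t$-round walks ending in $(A,\ell,h)$ and $(M,\ell,h)$, respectively.

Let $Q$ be the law under which all $x_t$ and $y_t$ are independent, with $x_t$ uniform and $y_t\sim g$. Let $\tilde P_J$ be the law of the log of a uniformly random type, under policies (A.3) and the ideal channel.

**Lemma B.2 (The Policies Are Nearly Uniform).** *For every history, every $t\le N$ and every $\ell$,*
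$$\Big|\sum_hA_t(\ell,h)-1\Big|+\sum_h|M_t(\ell,h)|\le\frac\gamma2.$$

**Lemma B.3 (Cancellation).** *The density of $\tilde P_J$ relative to $Q$ is $1+D_J$, where*
$$D_J=\frac1s\sum_{t\le N}\sum_\ell\psi_t\,u_{t,\ell}\,M_{t-1}(\ell,s-1).\tag{B.3}$$

Lemma B.2 gives $\alpha_t(\ell,b)\ge1/2$, so the fraction in (A.3) has absolute value at most $\gamma$. This proves part 1. Coupling the two channels round by round and using (A.1) gives the total variation bound in part 2. It remains to simulate $\tilde P_J$ and to prove part 3.

**Every surviving term involves every block.** Call a walk *complete* if it makes $s-1$ hops and then, in a later round $t^*$, makes its final move, a flip from mode $M$ to mode $A$. By (B.3), $D_J$ is $1/s$ times the total weight of the complete walks.

Let $F(W)$ be the set of rounds in which the walk $W$ flips. Cancelling the squares $u_{t,\ell}^2=1$, we obtain
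$$D_J=\sum_{W\text{ complete}}c_W(y)\prod_\ell\prod_{t\in T_\ell(W)}\phi_{j_\ell}(x_t),\qquad c_W(y)=\frac{(-1)^{s-1}}s\prod_{t\in F(W)}\psi_t.\tag{B.4}$$
Neither $c_W$ nor the sets $T_\ell(W)\subseteq[N]$ depend on $J$.

Every $T_\ell(W)$ is nonempty. A hop out of block $\ell$ in round $t$ contributes $u_{t,\ell}$. All other feature factors of that round belong to block $\ell+1\ne\ell$, so this factor does not cancel. This covers the $s-1$ blocks that the walk leaves. The final flip is the only move in round $t^*$, and it covers the remaining block.

**The simulator.** It receives an example $(z,z_0)$ for $J$ and proceeds in three steps.

*Step 1.* Draw $|y_1|,\dots,|y_N|$ as under $Q$. These values determine every $|c_W|$.

*Step 2.* Select each complete walk $W$ with probability $2|c_W|$, and select no walk with the remaining probability.

This step is carried out by rejection. Propose a uniform starting block, a uniform set of $s-1$ hop rounds, and a uniform final round $t^*$. Let $t^*$ be a flip round, and let each earlier round be a flip round independently with probability $\omega$. Since $(1-\omega)^N\ge1/2$, a complete walk $W$ is proposed with probability at least
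$$\frac1s\cdot\frac1{N^{s-1}}\cdot\frac1N\cdot\frac{\omega^{|F(W)|-1}}2=\frac{4\,\omega^{|F(W)|}}{\gamma s}\ge2|c_W|.$$
If the proposal describes a complete walk, accept it with probability $2|c_W|$ divided by its exact proposal probability. In all other cases, select no walk. This argument also shows that $\sum_W|c_W|\le1/2$.

*Step 3.* If no walk was selected, draw the inputs and the signs of the $y_t$ uniformly. If $W$ was selected, draw them uniformly subject to
$$\operatorname{sign}c_W(y)=z_0,\qquad\bigodot_{t\in T_\ell(W)}x_t^{(\ell)}=z^{(\ell)}\quad\text{for all }\ell.$$
Here $x^{(\ell)}$ is the $\ell$-th block of $x$, and $\odot$ is the coordinatewise product. The sets $F(W)$ and $T_\ell(W)$ are nonempty, so each constraint is met by solving for one sign or for one block of one input. The three steps take $O(nsq)$ operations.

**The simulator has law $\tilde P_J$.** The example has density $1+\frac12z_0\prod_\ell\phi_{j_\ell}(z)$ relative to the uniform law. Under uniform inputs and signs, the left sides of the constraints are independent and uniform. Moreover, $\phi_{j_\ell}$ is a product of coordinates of block $\ell$, so the constraints imply
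$$\phi_{j_\ell}(z)=\prod_{t\in T_\ell(W)}\phi_{j_\ell}(x_t).$$
Given $|y|$ and a selected walk $W$, the inputs and signs therefore have density
$$1+\tfrac12\operatorname{sign}c_W(y)\prod_\ell\prod_{t\in T_\ell(W)}\phi_{j_\ell}(x_t).$$
Averaging over Step 2 gives exactly $1+D_J$, by (B.4). This proves part 2.

**Orthogonality.** We have $|D_J|\le\sum_W|c_W|\le1$. Two distinct transversals $J,J'$ differ in some block $\ell$. For nonempty $T,T'\subseteq[N]$, the products $\prod_{t\in T}\phi_{j_\ell}(x_t)$ and $\prod_{t\in T'}\phi_{j'_\ell}(x_t)$ are distinct parities of the input bits, and hence are orthogonal. Under $Q$, block $\ell$ is independent of the other blocks and of $y$. So every term of $D_J$ is orthogonal to every term of $D_{J'}$. ∎

### B.4 Proofs of Theorem 4.4 and Proposition 4.5

**Proof of Theorem 4.4.** Apply Theorem 4.3 with $\gamma=\log^{-2}p$ and $r=n/N$. Set $J^*=J$, and give the $m$ tasks independent uniform types.

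*Admissibility.* Fix the types. Every feature squares to one, and distinct features are orthogonal under the uniform law. Hence, for $j\ne j'$, the conditional mean of $\phi_j(x_t)\phi_{j'}(x_t)$ has absolute value at most $\gamma\le1/(40s)$. A sweep contains $\lceil\log^4p\rceil$ rounds. By the Azuma–Hoeffding inequality,
$$\mathbb P(\mathcal E^c)\le2mKp^2\exp\Big(-\frac{\log^4p}{3200s^2}\Big)\le\frac1p.$$

By a Chernoff bound, with probability at least $1-se^{-m/(8s)}=1-o(1)$ over the types, each block is used by at least $m/(2s)$ tasks. In that case, since $N\le3\log^6p$, every $j\in J$ satisfies
$$\frac{ne_j}{\sigma^2}\ge\frac{na^2}{2s\sigma^2}=\frac{\gamma^2}{128\,sN^{2s+1}}\ge\theta_0.$$
So the instance is $\theta_0$-admissible with probability $1-o(1)$.

Running the simulator on $m$ examples reproduces this meta-data up to total variation $mNe^{-(N-1)^2/2}=o(1)$. Consequently, for every transversal, the learner in either part succeeds on simulated data with probability at least $1/2-o(1)$.

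*Part 2.* A uniform secret in dimension $sq$ meets every block with probability at least $1-s2^{-q}=1-o(1)$. It is then a transversal of the Walsh dictionary. The learner therefore recovers it from simulated data with probability at least $1/3$. The total time is $\operatorname{poly}(p)=2^{O(q)}=2^{O(d^{5/9})}$.

*Part 1.* First suppose that the secret $J$ is a transversal. Choose a uniformly random permutation of the coordinates that maps blocks to blocks, and apply it to $m$ fresh examples. Simulate the meta-data, run the learner, and map its list back.

Given the permuted secret, the learner's output is independent of the permutation. Each $j\in J$ is sent to a uniform element of the permuted secret, and each $j\notin J$ to a uniform element of its complement. Hence the list that is mapped back contains a given $j\in J$ with probability at least $1/(3s)$. It contains a given $j\notin J$ with probability at most
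$$\frac{p/(8s)}{p-s}\le\frac1{4s}.$$
By Chernoff bounds, thresholding the frequencies in $Cs\log p$ independent repetitions recovers $J$ with probability $1-o(1)$.

Now let $J$ be an arbitrary set of size $s$. A uniformly random partition into $s$ equal blocks makes it a transversal with probability $q^s/\binom ps\ge s!/s^s\ge e^{-s}$. Try $Ce^s$ partitions, stopping each run of the learner after time $\mathsf T$. Test each resulting candidate on $Cs$ fresh examples. The correct parity has correlation $1/2$ with the label, and every other parity has correlation zero. So the test identifies $J$ with overall probability at least $2/3$, within the stated time. ∎

**Proof of Proposition 4.5.** We follow the argument of Blum et al. (1994). By Theorem 4.3(3) and Bessel's inequality, a query $h$ satisfies $|\mathbb E_{\tilde P_J}h-\mathbb E_Qh|>\tau/2$ for at most $4/\tau^2$ transversals. For all others, Theorem 4.3(2) shows that $\mathbb E_Qh$ is a valid answer.

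Let the oracle return $\mathbb E_Qh$ whenever this is valid, and fix the randomness of the algorithm. Then all but $4k/\tau^2$ of the $(p/s)^s$ transversals produce the same output. This output is correct for at most one of them. ∎

### B.5 Proof of the Lemmas

**Proof of Lemma B.1.** The first bound is the Chernoff bound for a sub-Gaussian martingale. Integrating the moment generating function over a Gaussian $\lambda$ gives
$$\mathbb E\big[e^{uX_i^2/2}\mid\text{past}\big]\le(1-u\nu)^{-1/2}\qquad(0\le u<1/\nu).$$
Taking $u=1/(2\nu)$ and using $L\le m$ proves the second bound.

For the third, condition on $X_i$ first. For $|\lambda|\nu\le1/2$ this gives
$$\mathbb E\big[e^{\lambda X_iY_i}\mid\text{past}\big]\le(1-\lambda^2\nu^2)^{-1/2}\le e^{\lambda^2\nu^2}.$$
Apply the Chernoff bound with $\lambda=\pm\sqrt{L/m}/(2\nu)$. ∎

**Proof of Lemma B.2.** A walk without flips stays in mode $A$ and cannot hop. There is exactly one such walk ending in block $\ell$, and it has weight one.

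Any other walk ending in block $\ell$ is determined by its set of at most $s-1$ hop rounds and its nonempty set $F$ of flip rounds. Its weight has absolute value at most $\omega^{|F|}$. The absolute weights of these walks therefore sum to at most
$$\sum_{h\le s-1}\binom Nh\big((1+\omega)^N-1\big)\le2N^{s-1}\cdot2N\omega=\frac\gamma2.\qquad∎$$

**Proof of Lemma B.3.** By (A.3) and the first line of (A.2),
$$\alpha_{t-1}(\ell,b)\,\pi_t^{\ell,b}=\sum_h\big(A_{t-1}(\ell,h)+bM'_t(\ell,h)\big).$$
Multiplying by $1+bu_{t,\ell}\psi_t$, and using $b^2=1$ with the other two lines of (A.2), gives $\alpha_t(\ell,b)$. By induction,
$$\alpha_t(\ell,b)=\prod_{t'\le t}\pi_{t'}^{\ell,b}\,(1+bu_{t',\ell}\psi_{t'}).\tag{B.5}$$
So $\alpha_N(\ell,b)$ is the density, relative to $Q$, of a log of type $(\ell,b)$ under the ideal channel.

Averaging over types removes the terms that are odd in $b$. By the second line of (A.2),
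$$\frac{d\tilde P_J}{dQ}=\frac1s\sum_{\ell,h}A_N(\ell,h)=1+\frac1s\sum_{t\le N}\psi_t\sum_{\ell,h}u_{t,\ell}M_t'(\ell,h).$$
Finally, $u_{t,\ell}^2=1$ and the block index is cyclic, so the inner sum telescopes:
$$\begin{aligned}\sum_{\ell,h}u_{t,\ell}M_t'(\ell,h)&=\sum_{\ell,h}u_{t,\ell}M_{t-1}(\ell,h)-\sum_{\ell,h}u_{t,\ell-1}M_{t-1}(\ell-1,h-1)\\&=\sum_\ell u_{t,\ell}M_{t-1}(\ell,s-1).\qquad∎\end{aligned}$$

## C Proof of Statements in Section 5

**Proof of Corollary 5.1.** By Theorem 4.2 with $\delta=1/p$, the search learner finds $J^*$ with probability at least $1-2/p$. Its failures add $O(T/p)=O(1)$ to the expected regret. Every function in $\mathcal H_{k^*}$ vanishes on the actions outside $J^*$, so one of these actions represents them all. Running UCB on the resulting $s+1$ arms gives expected regret $O(\sqrt{sT\log T})$ (Lattimore & Szepesvári, 2020, Chapter 7).

Suppose a polynomial-time agent achieves item 1. If it never plays an action in $J^*$, its regret is $T$. So it plays such an action with probability at least $1/2$. Now run the agent on the meta-data, answer its $T$ actions with pure noise, and output the list of actions played. Until the first action in $J^*$ is chosen, this run has the same law as the real interaction. The list therefore meets $J^*$ with probability at least $1/2$. By Theorem 4.4(1), this contradicts Assumption 3.3.

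Suppose instead that the agent achieves item 2. Output the actions at which $U\ge1$, truncated to the first $T$. With probability at least $1/2$ this list contains $J^*$, which gives the same contradiction. ∎
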